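# A POLYNOMIAL ALGORITHM INDEPENDENT OF THE HANDICAP FOR COMPLEMENTARITY PROBLEMS WITH COLUMN DOMINANT Z-MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we propose a bisection algorithm for nonlinear complementarity problems on the unit cube. We assume that the mapping is a Z-mapping with nondecreasing component sum, that it can be evaluated exactly, and that a bound $\Lambda$ on its norm and Lipschitz constant is given. We show that an $\varepsilon$-approximate solution is found with $O(n^5\log^3\frac{n\Lambda}{\varepsilon})$ evaluations and polynomial further work. No smoothness, convexity or separability is needed, and the bound does not involve the handicap $\kappa$. It follows that approximate fixed points of order preserving $\ell_1$-nonexpansive self-maps of the cube can be computed in polynomial time, and that ARRIVAL is in P. For an arbitrary $P_*(\kappa)$ matrix plus a diagonal nondecreasing Lipschitz mapping, the same bisection reduces the problem to $O(n\log\frac{n\Lambda}{\varepsilon})$ linear complementarity problems with the same $\kappa$.

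*2020 Mathematics Subject Classification.* 90C33, 90C60, 47H09.

*Key words and phrases.* Complementarity problem, Z-mapping, handicap, complexity, polynomial algorithm, nonexpansive mapping, ARRIVAL.

## 1. Introduction

Let $\Omega=[0,1]^n$ and $F:\Omega\to R^n$. We study the complementarity problem (CP) of finding $x\in\Omega$ such that

$$x_i>0\ \Rightarrow\ F_i(x)\le 0,\qquad x_i<1\ \Rightarrow\ F_i(x)\ge 0,\qquad i=1,\dots,n. \tag{1}$$

For affine $F$ this is a linear complementarity problem (LCP) with bounded variables. The basic theory can be found in [5].

Interior point methods (IPMs) reach beyond monotone problems at the price of the handicap $\kappa$. Kojima et al. ([14]) obtained an iteration bound linear in $\kappa$ for $P_*(\kappa)$ LCPs. The same factor appears in methods based on kernel functions, such as that of Kim and Cho ([13]). Recently, Ma et al. ([15]) reduced it to $\sqrt{1+\kappa}$, and E.-Nagy and Végh ([8]) replaced $\kappa$ by its best value under row scaling. Even this value can be exponential in the input length. It is therefore natural to ask which nonmonotone problems can be solved in polynomial time whatever their handicap.

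A classical candidate is the class of Z-mappings ([16], [19]). The affine case was solved by Chandrasekaran ([3]). Nonlinear Z-mappings describe equilibria in networks ([1], [16]), where conservation of flow makes the sum of the components nondecreasing. We call such mappings column dominant. They are closely related to order preserving $\ell_1$-nonexpansive mappings ([6]).

Following the work of Chen et al. ([4]) on the $\ell_\infty$-norm, Haslebacher et al. ([11]) showed that polynomially many evaluations suffice to approximate the fixed point of an $\ell_1$-contraction. Their method is not known to run in polynomial time. A prominent special case ([10]) is the problem ARRIVAL of Dohrau et al. ([7]). The best bound for it that we know of is $2^{O(\sqrt n\log n)}$, due to Gärtner et al. ([9]).

In this paper we show that (1) can be solved to accuracy $\varepsilon$ in time polynomial in $n$ and $\log(\Lambda/\varepsilon)$ for every column dominant Z-mapping given by exact evaluations (Theorem 4.4). Here $\Lambda$ bounds the norm and the Lipschitz constant of $F$. This gives polynomial algorithms for order preserving $\ell_1$-nonexpansive mappings, for ARRIVAL, and for a class of P-matrix LCPs. We also show that any algorithm for $P_*(\kappa)$ LCPs extends to diagonal nondecreasing Lipschitz nonlinearities, with an overhead independent of $\kappa$. We do not settle the polynomial solvability of general sufficient LCPs, or of $\ell_1$-contractions that do not preserve order.

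The algorithm keeps a nonuniform grid. Its inner iterations find a cell in which a convex combination of values of the mapping nearly vanishes. This cell may be far from the solution. However, unless it already yields an approximate solution, one of its $n$ sides is not too short and contains the corresponding coordinate of the solution. We cannot tell which side this is, so we bisect all of them.

This counting argument is similar in spirit to the certificate argument of Blum and Impagliazzo ([2]). Convex combinations of values at neighboring points come from the simplicial methods that began with Scarf ([17]). The monotone search direction comes from [3]. Refined piecewise linear models were used for separable convex optimization in [12].

The paper is arranged as follows. Section 2 contains the definitions and the algorithm. In Section 3 we study a regularized mapping. In Section 4 we bound the numbers of inner and outer iterations. Section 5 gives the applications.

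We use the following notation. $e$ is the vector of ones and $e_j$ is the $j$-th unit vector. $\|\cdot\|$ is always the $\ell_1$-norm, and inequalities between vectors are componentwise. $\Pi$ is the componentwise projection onto $\Omega$. The length of an interval $A$ is $|A|$. All probability distributions have finite support, and $E_\pi$ is the mean with respect to $\pi$.

## 2. Preliminaries

We begin with the definitions and then state the algorithm.

**Definition 2.1.** A mapping $F$ from a box in $R^n$ to $R^n$ is a *column dominant Z-mapping with margin* $\delta\ge0$ if every increment $d=F(x+he_j)-F(x)$ with $h>0$ satisfies

$$d_i\le 0\ \ (i\ne j),\qquad e^Td\ge\delta h.$$

If no margin is mentioned, then $\delta=0$.

**Definition 2.2.** A point $x\in\Omega$ is an *$\varepsilon$-approximate solution* of (1) if $\|x-\Pi(x-F(x))\|\le\varepsilon$.

The $0$-approximate solutions are exactly the solutions of (1). For continuous $F$ a solution exists by Brouwer's theorem.

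**Definition 2.3.** $F$ is a *$P_*(\kappa)$ mapping* if, for all $x$ and $y$, the products $w_i=(x_i-y_i)(F_i(x)-F_i(y))$ satisfy

$$\sum_{i=1}^n\big(w_i+4\kappa\max\{w_i,0\}\big)\ge0.$$

The least such $\kappa\geq 0$ is the *handicap*. A matrix $M$ is a *$P_*(\kappa)$ matrix* if $x\mapsto Mx$ is a $P_*(\kappa)$ mapping.

*Remark* 2.4. A column dominant Z-mapping can have a large handicap under every row scaling. Let $a\geq 2$ and $F_1=-F_2=g_1(x_1)-g_2(x_2)$, where $g_1,g_2$ are continuous and vanish at $0$. On $[0,\frac12]$ and $[\frac12,1]$, let $g_1$ have slopes $1,a$ and let $g_2$ have slopes $a,1$.

A displacement $h(a/2,1)$ inside $[0,\frac12]^2$ gives $w=h^2(-a^2/4,\ a/2)$. A displacement $h(1,a/2)$ inside $[\frac12,1]^2$ gives the same products in reverse order. Hence every positive row scaling of $F$ has $1+4\kappa\ge a/2$. Our bound will depend only on $\log a$.

Until the end of Section 4, $F$ is a column dominant Z-mapping on $\Omega$, $0<\varepsilon\le\frac12$, and $\Lambda$ is a given positive integer such that

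$$\|F(x)\|\le\Lambda,\qquad \|F(x)-F(y)\|\le\Lambda\|x-y\|,\qquad x,y\in\Omega. \tag{2}$$

Let $\delta=\varepsilon/(2n)$ and $K=\Lambda+1$. We replace (1) by the equation $G(t)=0$, where

$$G(t)=F(\Pi t)+\delta\,\Pi t+K(t-\Pi t),\qquad t\in[-1,3]^n. \tag{3}$$

The algorithm and its analysis use the parameters

$$\begin{gathered}
\eta=\frac{\delta\varepsilon}{4K},\qquad m=\Big\lceil\log_2\frac{8nK}{\eta}\Big\rceil,\qquad T=2nm+1,\qquad N=nT,\\
p=\Big\lceil\log_2\frac{8KN}{\eta}\Big\rceil,\qquad \beta=2^{-p},\qquad \xi=\frac{\beta}{4n^2(p+1)}.
\end{gathered} \tag{4}$$

Note that $m$ and $p$ are $O(\log\frac{n\Lambda}{\varepsilon})$.

A *grid* consists of $n$ subdivisions $\mathcal G_1,\dots,\mathcal G_n$ of $[-1,3]$ into closed intervals. A *cell* is a product $Q=Q_1\times\cdots\times Q_n$ of *sides* $Q_j\in\mathcal G_j$.

Let $\pi$ be a distribution on the vertices of a cell $Q$. We denote by $\ell_j$ the probability that $t_j$ is the left endpoint of $Q_j$. We denote by $\pi^j$ the distribution obtained by moving the $j$-th coordinate of every support point to the right endpoint of $Q_j$. For a vector $r<0$, the search direction $\alpha$ is defined by

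$$D\alpha=-r,\qquad\text{where}\quad De_j=E_{\pi^j}G-E_\pi G,\quad j=1,\dots,n. \tag{5}$$

To keep the description of $\pi$ short, we *compress* it in two steps.

1. By Carathéodory's theorem, reduce the support to at most $2n+1$ points without changing $E_\pi G$ or $\ell_1,\dots,\ell_n$.
2. Round all weights but one down to multiples of $\xi$, and give the removed mass to the remaining point.

The second step moves a mass of at most $2n\xi$.

**Algorithm**

```
Input:
    a column dominant Z-mapping F and a bound Λ satisfying (2);
    an accuracy parameter ε;
begin
    𝒢_i := {[−1,3]} for i = 1,...,n;
    loop                                          (outer iteration)
        Q := the cell containing −e;
        π := the unit mass at −e;  r := G(−e);
        repeat                                    (inner iteration)
            solve (5) for α;
            θ := min{1, 1/(eᵀα)};
            π := (1 − θ eᵀα) π + θ Σ_j α_j π^j;   (step)
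            r := (1 − θ) r;
            if θ < 1 then
            begin
                compress π;
                for each j with ℓ_j ≤ β do        (advance)
                    π := π^j;  Q_j := the next interval of 𝒢_j;
            end
        until θ = 1;
        if ‖G(t)‖ ≤ ε/2 for a support point t of π then return Πt;
        for each i, replace Q_i in 𝒢_i by its two halves;
    end
end
```

After an advance in coordinate $j$, the distribution is supported on the vertices of the new cell and $\ell_j=1$. The other $\ell_i$ are unchanged. We show in Section 4 that all operations are well defined.

## 3. The regularized mapping and its properties

The first lemma collects the basic properties of $G$.

**Lemma 3.1.** *The mapping $G$ in (3) has the following properties.*

(i) *$G$ is a column dominant Z-mapping with margin $\delta$, and $\|G(t)-G(t')\|\le K\|t-t'\|$.*

(ii) *$G_j(t)\le-1$ if $t_j=-1$, and $G_j(t)\ge1$ if $t_j=3$.*

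(iii) *$G$ has a zero $t^*\in[-1,3]^n$.*

(iv) *If $\|G(t)\|\le\varepsilon/2$, then $\Pi t$ is an $\varepsilon$-approximate solution of (1).*

*Proof.* (i): Increase $t_j$ by $h$, and let $h'\in[0,h]$ be the increase of $(\Pi t)_j$. The increment $d$ of $G$ satisfies $d_i\le0$ for $i\ne j$, and

$$e^Td\ge\delta h'+K(h-h')\ge\delta h,\qquad \|d\|\le(\Lambda+\delta)h'+K(h-h')\le Kh.$$

The Lipschitz bound follows by changing one coordinate at a time.

(ii): In the two cases $G_j(t)$ equals $F_j(\Pi t)-K$ and $F_j(\Pi t)+\delta+2K$, respectively. Now use $|F_j|\le K-1$.

(iii): Let $x^*$ solve (1) for the mapping $F(x)+\delta x$, and put $t^*=x^*-(F(x^*)+\delta x^*)/K$. Then $t^*\in[-1,2]^n$ and $\Pi t^*=x^*$. Hence $G(t^*)=0$.

(iv): Let $x=\Pi t$ and $v=-K(t-x)$. Then $x=\Pi(x-v)$. Since $\Pi$ is nonexpansive,

$$\|x-\Pi(x-F(x))\|\le\|F(x)-v\|=\|G(t)-\delta x\|\le\frac\varepsilon2+n\delta=\varepsilon.\qquad\square$$

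From now on we fix a zero $t^*$ of $G$. The next two lemmas are standard, and we include their short proofs.

**Lemma 3.2.** *Let $D$ be a square matrix with nonpositive off-diagonal entries and positive column sums. Then $D$ is nonsingular, and $D\alpha\ge0$ implies $\alpha\ge0$.*

*Proof.* Suppose that $D\alpha\ge0$ and that $S=\{j:\alpha_j<0\}$ is nonempty. The sum $\sum_{i\in S}D_{ij}$ is positive for $j\in S$ and nonpositive for $j\notin S$. Thus $\sum_{i\in S}(D\alpha)_i<0$, a contradiction. If $D\alpha=0$, then applying this to $\pm\alpha$ gives $\alpha=0$. □

**Lemma 3.3.** *Let $H$ be a column dominant Z-mapping with margin $\delta'$. If $\sigma\in\{-1,0,1\}^n$ satisfies $\sigma_j(u_j-v_j)=|u_j-v_j|$ for all $j$, then*

$$\sigma^T(H(u)-H(v))\ge\delta'\|u-v\|.$$

*Proof.* Move from $v$ to $u$ one coordinate at a time. If $h=|u_j-v_j|>0$, then the move in coordinate $j$ changes $H$ by $\sigma_jd$, where $d$ is an increment as in Definition 2.1. Since $d_i\le0$ for $i\ne j$,

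$$\sigma^T(\sigma_jd)=d_j+\sum_{i\ne j}\sigma_i\sigma_jd_i\ge e^Td\ge\delta'h.$$

Summing over $j$ gives the result. □

The following lemma is the basis of the outer iteration. Its right hand side involves only those sides of the cell which contain a coordinate of $t^*$.

**Lemma 3.4.** *Let $\pi$ be a distribution on a cell $Q$, and let $I=\{i:t_i^*\in Q_i\}$. Then*

$$\delta\,E_\pi\|t-t^*\|\le\|E_\pi G\|+2K\sum_{i\in I}|Q_i|. \tag{6}$$

*Proof.* Put $\sigma_i=0$ for $i\in I$. For $i\notin I$, put $\sigma_i=1$ if $Q_i$ lies to the right of $t_i^*$, and $\sigma_i=-1$ if it lies to the left. Let $w=\sum_{i\in I}|Q_i|$.

For $t\in Q$, let $t'$ agree with $t^*$ on $I$ and with $t$ outside $I$. Then $\|t-t'\|\le w$, and Lemma 3.3 applies to $t'$, $t^*$ and $\sigma$. By Lemma 3.1 (i),

$$\sigma^TG(t)\ge\sigma^TG(t')-Kw\ge\delta\|t'-t^*\|-Kw\ge\delta\|t-t^*\|-2Kw.$$

The vector $\sigma$ is the same for all $t\in Q$. Taking means and using $\sigma^TE_\pi G\le\|E_\pi G\|$, we obtain (6). □

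## 4. Complexity analysis

We first analyze one outer iteration. We assume that its grid has at most $N$ intervals in total. This holds in the first $T$ outer iterations, because the $k$-th one has $nk$ intervals.

At the start of every inner iteration we have $r<0$ and $\ell_j>\beta$ for all $j$. By Lemma 3.1 (i), the matrix $D$ in (5) has nonpositive off-diagonal entries, and its $j$-th column sum is at least $\delta\ell_j|Q_j|>0$. By Lemma 3.2, $\alpha$ exists, $\alpha\ge0$ and $\alpha\ne0$. Hence the step is a convex combination of distributions.

Writing the subscript $+$ for values immediately after the step, we have

$$E_{\pi_+}G=E_\pi G+\theta D\alpha=E_\pi G-\theta r,\qquad (\ell_j)_+=(1-\theta\alpha_j)\ell_j. \tag{7}$$

Since $r_+=(1-\theta)r$, a step leaves $E_\pi G-r$ unchanged.

The only operation that could be undefined is an advance out of the last interval of some $\mathcal G_j$. We agree to stop the algorithm in that case, just after the assignment $\pi:=\pi^j$. Lemma 4.2 will show that this never happens.

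**Lemma 4.1.** *At most $2(p+1)N$ inner iterations of an outer iteration have $\theta<1$.*

*Proof.* Let $k_j$ be the number of intervals of $\mathcal G_j$ to the left of $Q_j$. Let $u_j=\min\{\ln(1/\ell_j),\,p+1\}$, with $u_j=p+1$ if $\ell_j=0$. Define

$$\Psi=\sum_{j=1}^n\big((p+1)k_j+u_j\big).$$

Then $0\le\Psi\le(p+1)N$. An advance increases one $k_j$ by $1$ and resets $u_j$ to $0$, so it does not decrease $\Psi$.

Consider an iteration with $\theta<1$, so that $\sum_j\theta\alpha_j=1$. At its start $\ell_j>\beta$, and hence $u_j=\ln(1/\ell_j)<p$. Let $\ell_j'$ and $u_j'$ be the values after the compression. By (4), $2n\xi\le\beta/(2n)\le\ell_j/(2n)$. Thus (7) gives

$$\ell_j'\le(1-\theta\alpha_j)\ell_j+2n\xi\le\ell_j\exp\Big(-\theta\alpha_j+\frac1{2n}\Big).$$

Since $u_j+\theta\alpha_j<p+1$, it follows that $u_j'\ge u_j+\theta\alpha_j-\frac1{2n}$. Summing over $j$, we see that the step and the compression together increase $\Psi$ by at least $\frac12$. This proves the lemma. □

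Next we bound the error caused by compressions and advances.

**Lemma 4.2.** *No advance out of a last interval occurs. The inner iterations end with a distribution $\pi$ on the vertices of one cell such that $\|E_\pi G\|\le\eta$.*

*Proof.* Initially $E_\pi G-r=0$, and steps do not change this vector.

An advance moves a mass of at most $\beta$ over a distance of at most $4$. There are at most $N$ advances, including a possible one out of a last interval. A compression moves a mass of at most $2n\xi$ over a distance of at most $4n$. By Lemma 4.1 there are at most $2(p+1)N$ compressions. Hence, by Lemma 3.1 (i) and (4), we always have

$$\|E_\pi G-r\|\le4KN\beta+16n^2K(p+1)N\xi=8KN\beta\le\eta. \tag{8}$$

Suppose that an advance out of the last interval of $\mathcal G_j$ is attempted. After $\pi:=\pi^j$ every support point has $t_j=3$, so $(E_\pi G)_j\ge1$ by Lemma 3.1 (ii). But (8) and $r<0$ give $(E_\pi G)_j<\eta<1$, a contradiction.

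By Lemma 4.1 we therefore reach an iteration with $\theta=1$. After it $r=0$, and (8) gives the result. □

We now bound the number of outer iterations.

**Lemma 4.3.** *The algorithm returns an $\varepsilon$-approximate solution within $T=2nm+1$ outer iterations.*

*Proof.* Consider one of the first $T$ outer iterations, and suppose that it does not return. Then every support point $t$ of its final distribution has $\|G(t)\|>\varepsilon/2$, and hence $\|t-t^*\|>\varepsilon/(2K)$. By Lemmas 3.4 and 4.2,

$$2\eta=\frac{\delta\varepsilon}{2K}<\eta+2K\sum_{i\in I}|Q_i|.$$

So there is an index $i$ such that

$$t_i^*\in Q_i,\qquad |Q_i|>\frac{\eta}{2nK}\ge4\cdot2^{-m}. \tag{9}$$

This side is bisected and never appears in $\mathcal G_i$ again.

All intervals arise from $[-1,3]$ by repeated bisection. An interval satisfying (9) has length $4\cdot2^{-k}$ with $0\le k<m$. For each $i$ and $k$, at most two such intervals contain $t_i^*$. Hence at most $2nm$ of the first $T$ outer iterations fail to return. The returned point is an $\varepsilon$-approximate solution by Lemma 3.1 (iv). □

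Combining the inner and outer bounds gives the main result.

**Theorem 4.4.** *Let $F:\Omega\to R^n$ be a column dominant Z-mapping satisfying (2), given by exact evaluations, and let $0<\varepsilon\le\frac12$. Then the algorithm finds an $\varepsilon$-approximate solution of (1) in*

$$O\Big(n^3\log^3\frac{n\Lambda}{\varepsilon}\Big)$$

*inner iterations. Each takes $O(n^2)$ evaluations of $F$ and $O(n^5)$ arithmetic operations.*

*If $\varepsilon$ is rational and $F$ has rational values at rational points, computable in polynomial time, then the running time on a Turing machine is polynomial in $n$ and the encoding lengths of $F$, $\Lambda$ and $\varepsilon$.*

*Proof.* By Lemmas 4.1–4.3 there are at most $T(2(p+1)N+1)=O(n^3m^2p)$ inner iterations.

The support has at most $2n+1$ points at the start of an iteration and during the advances. Hence forming $D$ and performing the advances takes $O(n^2)$ evaluations. After a step the support has $O(n^2)$ points, at which $G$ is already known. The compression removes them one at a time, each by an affine dependence among $2n+2$ vectors in $R^{2n}$. This takes $O(n^5)$ operations and dominates the other work.

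It remains to bound the sizes of the numbers. Endpoints of intervals have $O(T)$ bits. At the start of an iteration all weights are multiples of $\xi$. Thus $D$ has polynomial encoding length.

Moreover, $r=\omega G(-e)$ for a scalar $\omega$ which is initially $1$. An iteration with $\theta<1$ subtracts from $\omega$ the number

$$\theta\omega=\frac{1}{-e^TD^{-1}G(-e)}.$$

So $\omega$ is a sum of polynomially many rationals of polynomial length. Finally, solving (5) and performing the Carathéodory reduction take polynomial time on rational data ([18]). □

*Remark* 4.5. No positive margin is assumed for $F$, and (1) may have many solutions. The margin $\delta$ introduced in (3) enters the bound only through its logarithm.

## 5. Applications

We first apply Theorem 4.4 to fixed points. A mapping $g$ is *order preserving* if $x\le y$ implies $g(x)\le g(y)$.

**Corollary 5.1.** *Let $g:\Omega\to\Omega$ be order preserving and satisfy $\|g(x)-g(y)\|\le\|x-y\|$. Then a point $x$ with $\|x-g(x)\|\le\varepsilon$ can be found with $O(n^5\log^3\frac n\varepsilon)$ exact evaluations of $g$ and polynomial further work.*

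*Proof.* Let $F(x)=x-g(x)$. The vector $g(x+he_j)-g(x)$ is nonnegative and its sum is at most $h$. So $F$ is a column dominant Z-mapping, and (2) holds with $\Lambda=2n$. Since $\Pi(x-F(x))=g(x)$, Theorem 4.4 gives the result. □

Next we consider *rotor-routing*. A directed graph has a set $V$ of $n$ inner vertices and a set $W$ of terminals. Each $u\in V$ has a cyclic list of successors, of length at most $\Delta$, and a terminal can be reached from every inner vertex. Initially $b_u$ tokens lie on $u\in V$. Tokens move one at a time until all are at terminals. The $k$-th token leaving $u$ goes to the $k$-th entry of the cyclic list of $u$.

ARRIVAL ([7]) asks whether a single token, moving by this rule with lists of length two, reaches a given destination. It becomes a special case of rotor-routing when we take as terminals the destination and all vertices from which the destination cannot be reached. The connection with $\ell_1$ fixed points used below is due to Haslebacher ([10]).

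**Theorem 5.2.** *Let the lists be given explicitly and the numbers $b_u$ in binary. Then the number of tokens ending at each terminal can be computed in polynomial time. In particular, ARRIVAL is in P.*

*Proof.* We may assume that $B=\sum_ub_u\ge1$. Put $b_w=0$ for $w\in W$. Let $c_{uw}(k)$ be the number of tokens going to $w$ among the first $k$ that leave $u$, and extend $c_{uw}$ linearly between consecutive integers. These functions are nondecreasing and computable in polynomial time, and $\sum_wc_{uw}(z)=z$. Define

$$f_w(x)=b_w+\sum_{u\in V}c_{uw}(x_u),\qquad w\in V\cup W,\quad x\in R^V_+.$$

Then

$$\sum_{w\in V\cup W}|f_w(x)-f_w(y)|\le\sum_{u\in V}\sum_w|c_{uw}(x_u)-c_{uw}(y_u)|=\|x-y\|. \tag{10}$$

At any moment of the process, let $x_u$ be the number of departures from $u$ so far, with $x_w=0$ for terminals. If $w$ occurs in the list of $u$, then $\lfloor x_u/\Delta\rfloor\le x_w+B$. Hence $x_u+B\le3\Delta(x_w+B)$. Following a path to a terminal, we get $x_u\le U:=(3\Delta)^nB$. Thus the process ends, and its final departure vector $x^*\in[0,U]^V$ satisfies $x^*=f_V(x^*)$. The required numbers are the integers $f_w(x^*)$, $w\in W$.

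By (10), Corollary 5.1 applies to $g(y)=\Pi(f_V(Uy)/U)$. Since $\log U$ is polynomial in the input length, we find in polynomial time a point $y$ with $\|y-g(y)\|\le1/(4U)$. For $x=Uy$ we have

$$\|f_V(x)-f_V(x^*)\|\ge\|Ug(y)-x^*\|\ge\|x-x^*\|-\frac14.$$

Together with (10), this gives $\sum_{w\in W}|f_w(x)-f_w(x^*)|\le\frac14$. So $f_w(x^*)$ is the integer nearest to $f_w(x)$. □

We now turn to the LCP $s=Mx+q$, $x\ge0$, $s\ge0$, $x^Ts=0$. Recall that a P-matrix is one with positive principal minors. For such a matrix the LCP has a unique solution, which is a continuous piecewise affine function of $q$ ([5]).

**Corollary 5.3.** *Let $M$ and $q$ be rational, and let a partition $I\cup J$ of the indices be given. Suppose that $M_{JJ}$ is a P-matrix and that, for every $B\subseteq J$, the Schur complement*

$$S_B=M_{II}-M_{IB}M_{BB}^{-1}M_{BI}$$

*has nonpositive off-diagonal entries and positive column sums. Then the LCP can be solved exactly by solving polynomially many LCPs with matrix $M_{JJ}$, with polynomial further work. In particular, it is solvable in polynomial time if $M_{JJ}$ is positive definite or triangular.*

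*Proof.* Each $S_B$ is strictly column diagonally dominant with positive diagonal, so it is a P-matrix. By Schur's determinant formula, $M$ is a P-matrix. Let $x^*$ be the $I$-part of the solution. By Cramer's rule, the numerators and denominators of its entries are bounded by a computable integer $U$ of polynomial length.

For $x\in[0,1]^I$, let $y(x)$ solve the LCP with matrix $M_{JJ}$ and vector $q_J+UM_{JI}x$. Put

$$F(x)=UM_{II}x+M_{IJ}y(x)+q_I.$$

This mapping is continuous and piecewise affine, with linear parts $US_B$. Hence it is a column dominant Z-mapping. Cramer's rule gives a margin $\delta'>0$ and a bound $\Lambda$, both of polynomial length. The point $\bar x=x^*/U$ solves (1).

Let $x$ be an $\varepsilon$-approximate solution, and put $x'=\Pi(x-F(x))$ and $v=F(x)+x'-x$. Then $x'=\Pi(x'-v)$ and $\|F(x')-v\|\le(\Lambda+1)\varepsilon$. For $\sigma=\operatorname{sign}(x'-\bar x)$, the sign conditions in (1) give $\sigma^T(v-F(\bar x))\le0$. By Lemma 3.3,

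$$\delta'\|x'-\bar x\|\le\sigma^T(F(x')-F(\bar x))\le(\Lambda+1)\varepsilon.$$

So an $\varepsilon$ of polynomial length gives $\|Ux'-x^*\|<1/(2U^2)$. Continued fractions then recover $x^*$ ([18]), and $y(\bar x)$ is the rest of the solution. □

Finally, we show that the outer iteration also works for $P_*(\kappa)$ matrices, with no sign condition. The inner iterations are then replaced by one LCP.

**Theorem 5.4.** *Let $F_i(x)=(Mx+q)_i+h_i(x_i)$, where $M$ is a $P_*(\kappa)$ matrix and each $h_i:[0,1]\to R$ is nondecreasing with Lipschitz constant at most $\Lambda$, $\Lambda\geq 1$. Let $0<\varepsilon\le\frac12$ and $k=\lceil\log_2\frac{2n\Lambda}{\varepsilon}\rceil$. Then an $\varepsilon$-approximate solution of (1) can be found with $O(nk)$ evaluations of each $h_i$ and by solving at most $2nk+1$ strictly feasible $P_*(\kappa)$ LCPs of dimension $O(n^2k)$.*

*Proof.* We now use grids on $[0,1]$. Let $\delta=\varepsilon/(2n)$, and let $h_i^{\mathcal G}$ be the piecewise linear interpolant of $h_i(z)+\delta z$ on $\mathcal G_i$. It is strictly increasing. Let $F^{\mathcal G}$ be $F$ with $h_i^{\mathcal G}$ in place of $h_i$.

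We first write (1) for $F^{\mathcal G}$ as an LCP. For each interval $[a_{i\nu},a_{i\nu}+l_{i\nu}]$ of $\mathcal G_i$, numbered from left to right, take a variable $y_{i\nu}\in[0,l_{i\nu}]$. Put

$$(Ay)_i=\sum_\nu y_{i\nu},\qquad H_{i\nu}(y)=(MAy+q)_i+h_i^{\mathcal G}(a_{i\nu}+y_{i\nu}).$$

Then $H$ is affine with matrix $A^TMA+\Gamma$, where $\Gamma$ is positive diagonal. Consider

$$0\le y\ \perp\ H(y)+z\ge0,\qquad 0\le z\ \perp\ l-y\ge0. \tag{11}$$

This LCP is strictly feasible, as we see by taking $y=l/2$ and $z$ large. It is solvable because it expresses the CP for $H$ on the box $[0,l]$.

Multiply an arbitrary vector $(y,z)$ componentwise by its image under the matrix of (11). The products with first index $i$ sum to at least $(Ay)_i(MAy)_i$. Since $w\mapsto w+4\kappa\max\{w,0\}$ is increasing and subadditive, the matrix of (11) is a $P_*(\kappa)$ matrix.

In a solution of (11) we cannot have $y_{i\nu}<l_{i\nu}$ and $y_{i\nu'}>0$ with $\nu<\nu'$. Indeed, this would give $0\le H_{i\nu}(y)<H_{i\nu'}(y)\le0$. So the intervals are filled from left to right. Let $x=Ay$. If $x_i<1$, the first interval that is not full gives $F^{\mathcal G}_i(x)\ge0$. If $x_i>0$, the last nonempty interval gives $F_i^{\mathcal G}(x)\le0$. Thus $x$ solves (1) for $F^{\mathcal G}$.

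The algorithm starts with $\mathcal G_i=\{[0,1]\}$. In each iteration it computes this point $x$ and a cell $Q$ containing it. If all sides of $Q$ have length $2^{-k}$, it returns $x$. In that case $\|F(x)-F^{\mathcal G}(x)\|\le n(\Lambda2^{-k}+\delta)\le\varepsilon$, so $x$ is an $\varepsilon$-approximate solution. Otherwise it bisects all sides of $Q$ longer than $2^{-k}$.

Let $\mathcal G^*$ be the uniform grid of mesh $2^{-k}$, and fix a solution $x^*$ of (1) for $F^{\mathcal G^*}$. We claim that in every iteration which does not return, some bisected side $Q_i$ contains $x_i^*$.

Suppose not. Since at least one side is bisected, $u=x-x^*\ne0$. Let $u_i\neq0$. There is a point between $x_i$ and $x_i^*$, endpoints included, at which $h_i^{\mathcal G}$ and $h_i^{\mathcal G^*}$ agree. If $|Q_i|=2^{-k}$ this point is $x_i$, and otherwise it is an endpoint of $Q_i$. Both functions are strictly increasing, so

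$$u_i\big(h_i^{\mathcal G}(x_i)-h_i^{\mathcal G^*}(x_i^*)\big)>0.$$

On the other hand, (1) gives $u_i(F_i^{\mathcal G}(x)-F_i^{\mathcal G^*}(x^*))\le0$. Hence $u_i(Mu)_i<0$ whenever $u_i\ne0$. This contradicts Definition 2.3 and proves the claim.

For each $i$, at most $2k$ dyadic intervals longer than $2^{-k}$ contain $x_i^*$. So there are at most $2nk+1$ iterations. Each adds at most one node to each $\mathcal G_i$, which gives the remaining bounds. □

*Remark* 5.5. The LCPs in Theorem 5.4 can be given to any IPM for $P_*(\kappa)$ LCPs, such as those in [13], [14] and [15]. The handicap affects the cost of each LCP but not their number, and the functions $h_i$ need not be differentiable.
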